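# Limits on the speed-up from feedback switching for homodyne-monitored quantum dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much faster a measurement-based switching law can prepare a quantum state or subspace than the best open-loop law with the same Lindblad generators. The system is finite-dimensional, every generator leaves the target invariant, and there is one homodyne channel, of strength $\kappa$ and efficiency $\eta$. Speed is the exponential decay rate of the mean population outside the target. When the dynamics is that of a classical Markov chain, the optimal rates obey $\sqrt{\lambda_{\rm fb}}\le\sqrt{\lambda_{\rm ol}}+\sqrt{2\eta\kappa}$, and this is sharp. Coherence breaks this bound already in dimension six. With the open-loop rate capped at any positive value, the supremum of the feedback rate over all systems of control strength $\Lambda$ grows as $\log\Lambda$ if $0<\eta<1$, and as $\Lambda$ if $\eta=1$. We determine the coefficient of the logarithm up to absolute constants.

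## I. INTRODUCTION

Switching among engineered dissipative dynamics is a flexible way to prepare pure states and subspaces. The switching sequence can be computed off line [1], or chosen in real time from a homodyne record, as proposed by Grigoletto and Ticozzi [2]. If all generators leave the target invariant and some convex combination of them stabilizes it, both approaches converge exponentially [3]. The case for closing the loop then rests on speed, especially when the initial state is poorly known. The simulations in [2] show such a gain, and the optimal rate is left there for future work. This raises a basic question: how large can the gain be?

Several results address the capability of feedback. With Hamiltonian control, feedback prepares states that open-loop laws cannot reach [4]. There are bounds on the fidelity or cost attainable in a given model [5]–[7]. For purification by Hamiltonian feedback, perfect and imperfect detection are known to differ qualitatively [8]. Closest in spirit is the theorem of Touchette and Lloyd [9], which bounds the extra entropy reduction of a closed loop by the information it gathers; see [10] for related inequalities under continuous quantum measurement. Such inequalities concern averages, whereas a decay exponent is set by rare records. We know of no earlier bound that compares the two optimal rates uniformly over the generators.

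The main contribution of this paper is such a comparison, for one homodyne channel and an invariant target, with examples that match it. There are three regimes.

- For classical (incoherent) dynamics, the gain is limited by the measurement rate, however strong the control is.
- For quantum dynamics and an imperfect detector, the largest possible gain is unbounded, but only logarithmic in the control strength.
- With a perfect detector, an arbitrarily weak measurement can make an arbitrarily slow system converge almost as fast as its dissipators allow.

The classical bound is a change of measure along the hidden trajectory. A coherent system has no such trajectory. We replace that argument by a complex interpolation over the time scales of the record, which gives a dimension-free inequality for any initial state and any final measurement.

Section II introduces the model and the rates. Section III states the main theorem and proves the upper bounds. Section IV constructs systems that attain them.

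## II. PROBLEM DEFINITION

Let $\mathcal H=\mathcal H_S\oplus\mathcal H_R$ have dimension $d<\infty$, where $\mathcal H_S$ is the target, and let $P_S,P_R$ be the two projectors. The conditional state and the record satisfy

$$
d\rho_t=\mathcal L_{j(t)}(\rho_t)\,dt+\big(\mathcal C(\rho_t)-\operatorname{tr}\mathcal C(\rho_t)\,\rho_t\big)dW_t,\qquad dY_t=\operatorname{tr}\mathcal C(\rho_t)\,dt+dW_t, \tag{1}
$$

where $j(t)\in\{1,\dots,m\}$, $\eta\in(0,1]$, $\mathcal D_L(\rho)=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$ and

$$
\mathcal L_j=-i[H_j,\cdot\,]+\sum_a\mathcal D_{L_{j,a}}+\mathcal D_C,\qquad \mathcal C(\rho)=\sqrt\eta\,(C\rho+\rho C^\dagger).
$$

This is the model of [2], with general efficiency and finitely many noise operators per generator. The operator $C$ need not be Hermitian. The resources are measured by constants $\Lambda,\kappa>0$ such that

$$
\|H_j\|\le\Lambda,\qquad \Big\|\sum_aL_{j,a}^\dagger L_{j,a}\Big\|\le\Lambda,\qquad \|C\|^2\le\kappa. \tag{2}
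$$

We write $k=\eta\kappa$ for the detected measurement rate.

A *switching law* $J$ is a measurable non-anticipative map from records $Y$ to piecewise constant paths $j$. It must be non-chattering: its switching times are separated by a positive dwell time, which may depend on $J$. This covers filter-based laws with any initial estimate. A law is *open loop* if it ignores $Y$. As in [2], the probe stays on in open loop.

We use the linear form of (1), see [11]. Let $Y$ be a Wiener process under a reference measure $\mathbb Q$, and let

$$
d\sigma_t=\mathcal L_{j(t)}(\sigma_t)\,dt+\mathcal C(\sigma_t)\,dY_t,\qquad\sigma_0=\rho_0. \tag{3}
$$

Then $\rho_t=\sigma_t/\operatorname{tr}\sigma_t$, and the physical law of the record up to time $t$ has density $\operatorname{tr}\sigma_t$. In particular $\mathbb E\rho_t=\mathbb E_{\mathbb Q}\sigma_t$.

A *plant* is a system (1) that satisfies the main control assumption of [2].

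**Assumption 1.** Every $\mathcal L_j$ leaves $\mathcal H_S$ invariant, and some convex combination of the $\mathcal L_j$ makes it globally asymptotically stable.

Put $e_J(t)=\mathbb E\operatorname{tr}(P_R\rho_t)$ for $\rho_0=I/d$. The evolution (3) is linear and positive, so the error from any other initial state is at most $d\,e_J(t)$. Thus

$$
\lambda(J)=\liminf_{t\to\infty}\,-\tfrac1t\log e_J(t)
$$

is the rate that $J$ guarantees whatever the true initial state. Let $\lambda_{\rm fb}$ be its supremum over all laws, and $\lambda_{\rm ol}$ its supremum over open-loop laws.

The invariance conditions of [12] give

$$
\mathcal L_j^\dagger(P_R)=-P_R\Big(\sum_aL_{j,a}^\dagger P_SL_{j,a}+C^\dagger P_SC\Big)P_R .
$$

Hence $-(\Lambda+\kappa)e_J\le\dot e_J\le0$, and

$$
\lambda_{\rm ol}\le\lambda_{\rm fb}\le\Lambda+\kappa. \tag{4}
$$

A plant is *incoherent* if, in some orthonormal basis, $P_S$ and $C$ are diagonal and every $\mathcal L_j$ maps diagonal matrices to diagonal matrices. The graph-state example of [2] is incoherent in the graph basis.

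**Speed-up problem.** *Fix $\eta$ and $\kappa$. Find the supremum $\Gamma(\lambda,\Lambda)$ of $\lambda_{\rm fb}$ over all plants, with any $d$ and $m$, that satisfy (2) and $\lambda_{\rm ol}\le\lambda$. Find also the supremum $\Gamma_{\rm inc}(\lambda,\Lambda)$ over the incoherent ones.*

## III. LIMITS ON CONTROL STRATEGIES

### A. Main result

Define

$$
f(\lambda)=\frac{\lambda+k}{\log(2+\lambda/k)},\qquad \Xi=\frac{\Lambda+\kappa}{k(1-\eta)}\quad(\eta<1).
$$

The function $f$ is increasing, and $\Xi\ge4$.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all $\kappa,\lambda>0$.*

*(i) For $0<\eta\le1$, every incoherent plant satisfies $\sqrt{\lambda_{\rm fb}}\le\sqrt{\lambda_{\rm ol}}+\sqrt{2k}$, and*

$$
\lim_{\Lambda\to\infty}\Gamma_{\rm inc}(\lambda,\Lambda)=\big(\sqrt\lambda+\sqrt{2k}\big)^2 .
$$

*(ii) For $0<\eta<1$, every plant satisfies $\lambda_{\rm fb}\le c_1f(\lambda_{\rm ol})\log\Xi$, and*

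$$
c_2f(\lambda)\le\liminf_{\Lambda\to\infty}\frac{\Gamma(\lambda,\Lambda)}{\log\Lambda}\le\limsup_{\Lambda\to\infty}\frac{\Gamma(\lambda,\Lambda)}{\log\Lambda}\le c_1f(\lambda).
$$

*(iii) For $\eta=1$ and every $\Lambda>0$,*

$$
\Lambda\le\Gamma(\lambda,\Lambda)\le\Lambda+\kappa .
$$

The upper bound in (iii) is (4). The other two upper bounds are proved in this section. The lower bounds are proved in Section IV, with pure targets and Hermitian $C$.

### B. Open-loop strategies: blind switching

**Definition 1 (Blind switching law).** The blind version of $J$ applies the path that $J$ produces when its input is a Wiener process independent of the system. We write $\tilde\rho_t$ for the resulting mean state, and $\tilde e_J(t)=\operatorname{tr}(P_R\tilde\rho_t)$ when $\rho_0=I/d$.

The blind law is a random mixture of open-loop laws. Suppose $\tilde e_J(t)=O(e^{-\mu t})$. By Markov's inequality and the Borel–Cantelli lemma, almost every law in the mixture has error $O(e^{-\mu'n})$ at integer times $n$, for each $\mu'<\mu$. Errors are non-increasing, so

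$$
\lambda_{\rm ol}\ge\liminf_{t\to\infty}\,-\tfrac1t\log\tilde e_J(t). \tag{5}
$$

*Proof of the upper bound in Theorem 1(i).* This is a standard Rényi change of measure, as in [13]. For $\rho_0=I/d$, equation (3) is the Zakai equation of a Markov chain $X_t$ with rates selected by $j(t)$. The observed signal is $b(X_t)=2\sqrt\eta\operatorname{Re}\langle X_t|C|X_t\rangle$, so $b^2\le4k$. Construct $X$ under $\mathbb Q$ from Poisson processes independent of $Y$. Let $F$ be the event that $X_T$ is outside the target, and put

$$
\ell=\exp\Big(\int_0^Tb(X_t)\,dY_t-\tfrac12\int_0^Tb(X_t)^2dt\Big).
$$

Then $e_J(T)=\mathbb E_{\mathbb Q}[\ell\,1_F]$ and $\tilde e_J(T)=\mathbb Q(F)$. Moreover $\mathbb E_{\mathbb Q}\ell^{-a}\le e^{2ka(a+1)T}$ for $a>0$. For $0<\theta<1$, Hölder's inequality with $a=\theta/(1-\theta)$ gives

$$
\tilde e_J(T)\le e_J(T)^\theta\exp\frac{2kT\theta}{1-\theta}.
$$

By (5), $\lambda_{\rm fb}\le\lambda_{\rm ol}/\theta+2k/(1-\theta)$. Taking the infimum over $\theta$ proves the bound. ∎

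### C. Measurement-based versus blind switching

The next theorem is the quantum counterpart of that change of measure. It does not use Assumption 1.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $0<\eta<1$ and let (1) satisfy (2). For every switching law, every initial state, every operator $0\le P\le I$, every $T\ge1/k$ and every $0<\theta\le1/8$,*

$$
\operatorname{tr}(P\tilde\rho_T)\le\big(\mathbb E\operatorname{tr}(P\rho_T)\big)^\theta\exp\big(c_0\,kT\,\Xi^{8\theta}\big). \tag{6}
$$

*Proof.* We let the controller read $Y$, and deform the noise that drives the system analytically, from $Y$ to an independent copy. Below, $c$ denotes absolute constants, and superoperators carry the norm induced by the trace norm. Write $e=\mathbb E\operatorname{tr}(P\rho_T)$. All other expectations in this proof are over independent Wiener processes $Y,Y',B$, and $j$ is always the path that the law produces from $Y$.

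Rescale time so that $k=1$. Put $A=\sqrt\eta\,C$ and $\nu=1-\eta$, so that $\|A\|\le1$ and $\nu\ge1/\Xi$. Let

$$
\mathcal N=\mathcal D_A-\tfrac12\mathcal C^2,\qquad \mathcal M_j=\mathcal L_j-\tfrac12\mathcal C^2=(\mathcal L_j-\eta\mathcal D_C)+\mathcal N .
$$

Here $\mathcal N(\sigma)=N\sigma+\sigma N^\dagger$ with $N=-\frac12(A^\dagger A+A^2)$. Therefore $\mathcal M_j$ generates a completely positive (CP) semigroup, $\|\mathcal M_j\|\le4\Lambda+2\kappa\le4\Xi$, and $\operatorname{tr}\mathcal M_j(\sigma)\le2\operatorname{tr}\sigma$ for $\sigma\ge0$. Since $\eta(1+\nu)\le1$, the superoperator

$$
\mathcal M_j-\tfrac\nu2\mathcal C^2=\big(\mathcal L_j-\eta(1+\nu)\mathcal D_C\big)+(1+\nu)\mathcal N \tag{7}
$$

also generates a CP semigroup.

*Step 1: complex driving paths.* Let $U(z)=e^{z\mathcal C}$, that is, $U(z)\sigma=e^{zA}\sigma e^{zA^\dagger}$. For a continuous complex path $Z$ with $Z_0=0$, define

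$$
\Phi_T[Z]=\sum_{n\ge0}\int_{0<t_1<\dots<t_n<T}U(Z_T-Z_{t_n})\,\mathcal M_{j(t_n)}\cdots U(Z_{t_2}-Z_{t_1})\,\mathcal M_{j(t_1)}\,U(Z_{t_1})\,dt_1\cdots dt_n. \tag{8}
$$

Equivalently, $U(-Z_t)\Phi_t[Z]$ is the propagator of the ordinary differential equation with generator $U(-Z_t)\mathcal M_{j(t)}U(Z_t)$. This is the Doss–Sussmann representation [14]. The series is holomorphic in $Z\in C[0,T]$. By Itô's formula, $\Phi_t[Y]\rho_0$ solves (3), and $\Phi_t[Y']\rho_0$ solves (3) with $dY'$ in place of $dY$. Hence

$$
\mathbb E\operatorname{tr}(P\,\Phi_T[Y]\rho_0)=e,\qquad \mathbb E\,\Phi_T[Y']\rho_0=\tilde\rho_T. \tag{9}
$$

Define $\Phi^+$ by (8) with $U^+(z)\sigma=e^{zA}\sigma e^{\bar zA^\dagger}$ in place of $U(z)$. The differential equation shows that $\Phi^+$ is CP and factorizes over consecutive time intervals. We have

$$
|\operatorname{tr}(P\,\Phi_T[Z]\rho_0)|\le\tfrac12\operatorname{tr}\Phi_T^+[Z]\rho_0+\tfrac12\operatorname{tr}\Phi_T^+[\bar Z]\rho_0. \tag{10}
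$$

To see this, repeat the construction on $\mathcal H\oplus\mathcal H$. Let $\mathcal M_j$ act blockwise, and replace $U(z)$ by $\sigma\mapsto V\sigma V^\dagger$ with $V=e^{zA}\oplus e^{\bar zA}$. The resulting map is CP. Apply it to the positive matrix whose four blocks equal $\rho_0$. The image has diagonal blocks $\Phi_T^+[Z]\rho_0$ and $\Phi_T^+[\bar Z]\rho_0$, and upper off-diagonal block $\Phi_T[Z]\rho_0$. Taking $\operatorname{tr}(P\,\cdot)$ in each block gives a positive $2\times2$ matrix, and (10) follows.

*Step 2: the analytic family.* Choose $\delta$ with $T/\delta$ an integer and

$$
\tfrac12(100\,\Xi)^{-2}\le\delta\le(100\,\Xi)^{-2}.
$$

Put $s=2\theta\le1/4$, $w_l=2^l/\delta$ and $v=\delta^{1-2s}$. Then

$$
\delta\le v\le\sqrt\delta\le\min\Big\{\frac1{400},\frac\nu{100}\Big\},\qquad\sum_{l\ge0}w_l^{2s-1}\le\tfrac72\,v. \tag{11}
$$

Take the Haar decomposition $L^2[0,T]=\bigoplus_{l\ge0}V_l$, in which $V_0\oplus\dots\oplus V_l$ consists of the functions that are constant on consecutive cells of length $1/w_l$. Thus $\dim V_l\le Tw_l$. Let $Y^{(l)}$ be the primitive of the projection of $dY$ on $V_l$, and define $Y'^{(l)}$ likewise. By Lévy's construction of the Wiener process, $Y=\sum_lY^{(l)}$, and almost surely $\|Y^{(l)}\|_\infty=O(\sqrt{l+1}\,2^{-l/2})$. For $\operatorname{Re}\zeta>0$ set

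$$
h^\zeta=\sum_{l\ge0}w_l^{\,s-\zeta}\big(Y'^{(l)}-Y^{(l)}\big),\qquad F(\zeta)=\mathbb E\operatorname{tr}\big(P\,\Phi_T[Y+h^\zeta]\rho_0\big).
$$

The series converges uniformly and is holomorphic in $\zeta$. Since $Y+h^s=Y'$, equation (9) gives $F(s)=\operatorname{tr}(P\tilde\rho_T)$.

*Step 3: a bound on the half-plane.* Let $Z$ be $Y+h^\zeta$ or its complex conjugate. Consider one cell of length $\delta$, translated to $[0,\delta]$. The increments of $Z$ in this cell depend only on those of $Y$ and $Y'$ in the same cell. For fixed times $0=t_0<\dots<t_{n+1}=\delta$, put $S=\sum_{i=0}^n|Z_{t_{i+1}}-Z_{t_i}|$. Then

$$
S\le\max_\phi\operatorname{Re}\int\phi\,dZ,
$$

where $\phi$ ranges over the $4^{n+1}$ step functions on this partition with values $\pm1\pm i$.

For $l\ge1$, the component $\phi^{(l)}\in V_l$ vanishes on each cell of length $2/w_l$ that contains no jump of $\phi$. It follows that $\|\phi^{(l)}\|_2^2\le4(n+1)/w_l$, and this also holds for $l=0$. Since $|w_l^{s-\zeta}|\le w_l^s$,

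$$
\mathbb E\Big|\int\phi\,dZ\Big|^2=\sum_l\big(|1-w_l^{s-\zeta}|^2+|w_l^{s-\zeta}|^2\big)\|\phi^{(l)}\|_2^2\le70(n+1)v.
$$

These integrals are centered Gaussian variables. With $p=(35v)^{-1/2}\ge2$, we obtain $\mathbb Ee^{pS}\le(4\exp 1)^{n+1}\le11^{n+1}$. Comparing power series gives

$$
\mathbb E(e^{2S}-1)\le\frac2p\,11^{n+1},\qquad\mathbb E(e^{2S}-1-2S)\le\frac4{p^2}\,11^{n+1}.
$$

Fix a state $\sigma$, and compare $\Phi^+_\delta[Z]\sigma$ with $\Phi_\delta^+[0]\sigma$ term by term in (8). The latter has trace at most $e^{2\delta}$ for every path $j$. For $n\ge1$, the integrands differ in norm by at most $(4\Xi)^n(e^{2S}-1)$, again for every $j$. For $n=0$, the difference is a centered linear term plus a remainder of norm at most $e^{2S}-1-2S$. Conditionally on the earlier cells, therefore,

$$
\mathbb E\operatorname{tr}\Phi^+_\delta[Z]\sigma\le e^{2\delta}+\frac{44}{p^2}+\frac{22}p\big(e^{44\,\Xi\delta}-1\big)\le1+cv,
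$$

where we used $\Xi\delta\le\sqrt v/100$. The law is non-anticipative, so the operator entering a cell depends only on earlier cells. Iterating over the $T/\delta$ cells and using (10), we get

$$
\mathbb E\big|\operatorname{tr}(P\,\Phi_T[Y+h^\zeta]\rho_0)\big|\le M_0:=\exp(cT\delta^{-2s}),\qquad\operatorname{Re}\zeta>0. \tag{12}
$$

By the mean value property, the integrand then has an integrable supremum on each compact set of $\zeta$. So $F$ is holomorphic on the half-plane, and $|F|\le M_0$.

*Step 4: a bound on the line $\operatorname{Re}\zeta=1$.* Here $h=h^\zeta$ has finite energy:

$$
\|\dot h\|_2^2=2\sum_lw_l^{2s-2}\chi_l,
$$

where the $\chi_l$ are independent chi-square variables with $\dim V_l$ degrees of freedom. For $0\le x\le1/4$ we have $\mathbb Ee^{x\chi_l}\le e^{2x\dim V_l}$. Together with (11), this yields

$$
\mathbb E\exp\big(6\|\dot h\|_2^2/\nu\big)\le\exp(84\,vT/\nu)\le e^T. \tag{13}
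$$

We now absorb $h$ into the undetected noise. Define $\Psi_t$ by (8), with the generator (7) and the real path $Y+\sqrt\nu B$. It is CP. Put

$$
\mathcal E_t=\exp\Big(\nu^{-1/2}\int_0^t\dot h\,dB-\frac1{2\nu}\int_0^t\dot h^2\,dr\Big).
$$

We claim that

$$
\Phi_T[Y+h]\rho_0=\mathbb E_B\big[\mathcal E_T\,\Psi_T\rho_0\big]. \tag{14}
$$

Indeed, for fixed $Y$ and $Y'$, the process $x_t=U(-Y_t)\Psi_t\rho_0$ solves

$$
dx_t=U(-Y_t)\mathcal M_{j(t)}U(Y_t)\,x_t\,dt+\sqrt\nu\,\mathcal Cx_t\,dB_t .
$$

By Itô's product rule, $\mathbb E_B[\mathcal E_tx_t]$ solves the linear differential equation with generator $U(-Y_t)\mathcal M_{j(t)}U(Y_t)+\dot h_t\,\mathcal C$. So does $U(-Y_t)\Phi_t[Y+h]\rho_0$, which proves (14).

Let $X_P=\operatorname{tr}(P\Psi_T\rho_0)$, so that $0\le X_P\le X_I$. We need three moments.

- Equation (14) with $h=0$ gives $\mathbb EX_P=e$.
- The process $\Psi_t\rho_0$ solves (3) with $dY+\sqrt\nu\,dB$ in place of $dY$. Its trace is thus a martingale whose quadratic variation grows at a rate of at most $8$ times its square. Hence $\mathbb EX_I^2\le\exp(8T)$.
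- A Gaussian integral gives $\mathbb E_B|\mathcal E_T|^4\le\exp(6\|\dot h\|_2^2/\nu)$. By (13), $\mathbb E|\mathcal E_T|^4\le\exp T$.

Two applications of the Cauchy–Schwarz inequality now give

$$
|F(\zeta)|\le\mathbb E\big[X_P|\mathcal E_T|\big]\le(\mathbb EX_P)^{1/2}\big(\mathbb EX_I^2\;\mathbb E|\mathcal E_T|^4\big)^{1/4}\le M_1:=(\mathbb EX_P)^{1/2}\exp(3T).
$$

*Step 5: interpolation.* Apply Hadamard's three-lines theorem on $\epsilon\le\operatorname{Re}\zeta\le1$ and let $\epsilon\to0$. This gives $F(s)\le M_0^{1-s}M_1^s$. Since $\mathbb EX_P=\mathbb E\operatorname{tr}(P\rho_T)$, $s=2\theta$ and $\delta^{-2s}\le c\,\Xi^{8\theta}$, inequality (6) follows. ∎

*Remark:* Interpolation along an analytic family is Stein's method [15], and interpolation was applied to quantum Rényi divergences in [16]. It is needed here because the shift from $Y$ to $Y'$ has infinite energy, so Girsanov's theorem does not apply to it. The bound on $\Lambda$ makes the system tolerate rougher shifts (Step 3), and the undetected noise absorbs smoother ones (Step 4).

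*Proof of the upper bounds in Theorem 1(ii).* From (5) and (6),

$$
\theta\lambda_{\rm fb}\le\lambda_{\rm ol}+c_0k\,\Xi^{8\theta}.
$$

Choose $\theta$ so that $\Xi^{16\theta}=2+\lambda_{\rm ol}/k$. By (4), this number is at most $2+\Xi\le\Xi^2$, so $\theta\le1/8$. We obtain $\lambda_{\rm fb}\le16(1+2c_0)f(\lambda_{\rm ol})\log\Xi$. The bound on $\Gamma$ follows because $f$ is increasing. ∎

## IV. PLANTS THAT ATTAIN THE BOUNDS

Each plant below tests whether the controller has seen the record. If the controller passes, the system jumps to the pure target $|*\rangle$. If it fails, time is lost and the test restarts.

We say that $|a\rangle$ *decays* to $|b\rangle$ at rate $\gamma$ when $\sqrt\gamma\,|b\rangle\langle a|$ is a noise operator. All Hamiltonians, noise operators and measurement operators below annihilate $|*\rangle$. In each example, the uniform combination of the generators leads from every state to $|*\rangle$ with positive probability. So Assumption 1 holds.

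### A. Cycles and clocks

Imagine that the jumps which start and end the stages of a test are counted by an observer who tells the controller nothing. This does not change $e_J(t)$, which becomes the probability that $|*\rangle$ has not been reached by time $t$. After an initial incomplete cycle, the evolution splits into *cycles*. Each starts from the same state, and ends either in $|*\rangle$ or with a restart. Let $D$ be the duration of a cycle.

**Lemma 1.** *Suppose that the following bounds hold conditionally on everything that precedes a cycle.*

*(a) If $\mathbb P(\text{restart},\,D\ge D_0)\ge p$ under every open-loop law, then $\lambda_{\rm ol}\le D_0^{-1}\log(1/p)$.*

*(b) Suppose that, under $J$, $\mathbb Ee^{\mu D}\le K$ for all cycles including the initial one, and $\mathbb E[e^{\mu D};\text{restart}]\le b<1$ for complete cycles. Then $\lambda(J)\ge\mu$.*

*Proof.* (a) The state $I/d$ dominates $1/d$ times the starting state. Hence $e_J(nD_0)\ge p^n/d$ for every open-loop law.

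(b) Summing over the number of restarts, the absorption time $t_*$ satisfies $\mathbb Ee^{\mu t_*}\le K+K^2/(1-b)$. Markov's inequality gives the claim. ∎

A *clocked plant* has $\mathcal H_R=\mathcal K\otimes\mathbb C^N$, where the second factor is a clock. The operators acting on $\mathcal K$ may depend on the clock reading $i$. The clock ticks through the noise operators $\sqrt\gamma\,K_a\otimes|i+1\rangle\langle i|$, where the $K_a$ are Kraus operators of a channel that may depend on $i$. The $N$-th tick also has rate $\gamma$ and measures a projector $\Pi_j$ on $\mathcal K$. Outcome $1$ restarts the cycle, and outcome $0$ sends the system to $|*\rangle$.

The ticks contribute exactly $\gamma P_R$ to $\sum_aL_{j,a}^\dagger L_{j,a}$. So they form a Poisson process that the controller cannot influence. Given the tick times, the system evolves with the channels inserted at those times.

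We will call certain tick patterns *regular*. Suppose that a regular cycle lasts at most $D_1$ and restarts with probability at most $\varepsilon$. For $2\mu<\gamma$, the Cauchy–Schwarz inequality gives

$$
\mathbb E[e^{\mu D};\text{restart}]\le\varepsilon e^{\mu D_1}+(1-2\mu/\gamma)^{-N/2}\,\mathbb P(\text{irregular})^{1/2}. \tag{15}
$$

### B. Incoherent plants

This plant transmits one of $M$ orthogonal signals, as in coding for the Gaussian channel [17]. The controller must name a signal that was *not* sent.

*Proof of the lower bound in Theorem 1(i).* Fix $0<\lambda'<\lambda''<\lambda$ and $0<\mu<(\sqrt{\lambda'}+\sqrt{2k})^2$. Let $D_0$ be large and $M=\lceil e^{\lambda''D_0}\rceil$. Choose orthogonal $\pm1$-valued step functions $r_1,\dots,r_M$ on $[0,D_0]$, extended by zero.

Take $\mathcal K=\mathbb C^M$, $m=M$, $\Pi_j=|j\rangle\langle j|$ and $\gamma=N/(D_0+1)$. Each cycle starts from $I/M$, and the intermediate ticks leave $\mathcal K$ unchanged. At clock reading $i$, let

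$$
C=\sqrt\kappa\sum_nr_n(i/\gamma-1)\,|n\rangle\langle n| .
$$

This plant is incoherent and satisfies (2) for $\Lambda\ge\gamma$.

Call a cycle regular if, for every $i$, its $i$-th tick falls within $N^{-1/4}$ of $i/\gamma$. By Kolmogorov's inequality, the probability of this tends to $1$ as $N\to\infty$. An open-loop law restarts with probability $1/M$, whatever the tick times. For $D_0$ and $N$ large, Lemma 1(a) gives $\lambda_{\rm ol}\le D_0^{-1}\log(2M)\le\lambda$.

The feedback law acts at the times $t\ge D_0$ that are multiples of $1/N$. It selects the index $j$ that minimizes

$$
\xi_j=D_0^{-1/2}\int_0^{D_0}r_j(u)\,dY_{t-D_0+u}.
$$

Consider a regular cycle with hidden label $n$. For large $N$, its last decision uses only the record of that cycle. The vector $\xi$ is then Gaussian with identity covariance, and $\mathbb E\xi_j=2\sqrt{kD_0}\,\delta_{jn}+o(1)$ as $N\to\infty$.

Let $G$ be a standard normal variable and $y=\sqrt{2\lambda'D_0}$. A restart requires either $\xi_n\le-y$, or $\xi_j\ge-y$ for all $j\ne n$. Up to $o(1)$, its probability is at most

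$$
\mathbb P\big(G>y+2\sqrt{kD_0}\big)+\big(1-\mathbb P(G>y)\big)^{M-1}\le2e^{-(\sqrt{\lambda'}+\sqrt{2k})^2D_0}
$$

for large $D_0$, since the second term is doubly exponentially small. Take $D_1=D_0+2$. Choosing first $D_0$ and then $N$ large makes (15) smaller than $1$, so $\lambda_{\rm fb}\ge\mu$. Since $\lambda'$ and $\mu$ were arbitrary, this proves (i). ∎

### C. Coherent plants with imperfect detection

Measurement back-action creates a small amplitude whose sign is correlated with the record. A controller that sees the record can rectify this amplitude and use it to cancel a fixed drive. As in Kennedy's nulling receiver [18], destructive interference then makes one outcome very unlikely.

Fix $T_0\le1/(4\kappa)$ and $\tau<2/\kappa$, and put

$$
g=(4T_0\tau)^{-1/2},\qquad\omega=\beta\sqrt{k/(4T_0)},\qquad\beta=\sqrt{2/\pi}\,(1-e^{-1})^2\approx0.319.
$$

The test has three levels and two controls $u=\pm1$, with

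$$
C=\sqrt\kappa\,\big(|0\rangle\langle1|+|1\rangle\langle0|\big),\qquad H_u=iug\,|2\rangle\langle1|-i\omega\,|2\rangle\langle0|+\text{h.c.}
$$

Level $1$ decays to an inert level at rate $2/\tau-\kappa$. The *sign law* sets $u=\operatorname{sign}(Y_{n\tau}-Y_{(n-1)\tau})$ on $[n\tau,(n+1)\tau)$, with $u=1$ on $[0,\tau)$.

**Lemma 2.** *Start the test in $|0\rangle$ at any time, after any past record. Let $a(t)$ be the mean population of level $2$ a time $t$ later.*

*(a) Every open-loop law gives $a(t)\ge kT_0/160$ for $T_0\le t\le2T_0$.*

*(b) For each $T_1$, the sign law gives $a(t)\le K\tau$ for $t\le T_1$, where $K$ depends only on $\kappa$, $T_0$ and $T_1$.*

*Proof.* Shift the starting time to $0$. Work under $\mathbb Q$, with an independent Wiener process $B$, and put $Z=\sqrt\eta\,Y+\sqrt{1-\eta}\,B$. The three-level block of (3) equals $\mathbb E_B\,\psi\psi^\dagger$, where $\psi=(x,y,z)$ is real and solves

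$$
\begin{aligned}
dx&=(-\tfrac\kappa2x+\omega z)\,dt+\sqrt\kappa\,y\,dZ,\\
dy&=(-y/\tau-ugz)\,dt+\sqrt\kappa\,x\,dZ,\\
dz&=(ugy-\omega x)\,dt.
\end{aligned}
$$

Thus $a(t)=\mathbb E_{\mathbb Q}z_t^2$ and $\mathbb E_{\mathbb Q}|\psi_t|^2\le1$.

(a) For deterministic $u$, the means $\bar x,\bar y,\bar z$ solve the same equations without noise. Differentiating $\bar y^2+\bar z^2$ gives $|\bar z|\le\omega t$. It follows that $|\bar y|\le g\tau\omega t$ and $\bar x\ge1-\kappa t/2-\omega^2t^2/2$. For $t\le2T_0$ we get

$$
-\bar z_t\ge\omega t\Big(1-\frac{\kappa t}4-\frac{\omega^2t^2}6-\frac t{8T_0}\Big)\ge\frac{\omega t}2 .
$$

If also $t\ge T_0$, then $a(t)\ge\bar z_t^2\ge\beta^2kT_0/16\ge kT_0/160$.

(b) All norms and $O(\cdot)$ terms are in $L^2(\mathbb Q)$, and $\mathcal F_t$ is the filtration of $(Y,B)$. Define

$$
\xi_r=\int_0^re^{-(r-s)/\tau}x_s\,dZ_s,\qquad R_t=\int_0^t\big(g\sqrt\kappa\,u_r\xi_r-\omega x_r\big)dr .
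$$

Solving for $y$ and substituting in the equation for $z$ gives

$$
\|z_t\|\le\|R_t\|+\frac1{4T_0}\int_0^t\|z_s\|\,ds .
$$

By Gronwall's lemma, it suffices to show that $R_t=O(\sqrt\tau)$.

Split $R_t$ into the contributions $R_I$ of the sampling intervals. Each is $O(\tau)$, because $\|\xi_r\|\le\sqrt\tau$. We may therefore discard the first two intervals and the last one.

Let $I=[b,b+\tau)$ be a remaining interval and $r\in I$. The part of $\xi_r$ accumulated before $b-\tau$ contributes nothing to $\mathbb E[u_r\xi_r|\mathcal F_{b-\tau}]$, since $u_r$ is centered and independent of $\mathcal F_{b-\tau}$. Neither does the part accumulated after $b$, since $u_r$ is $\mathcal F_b$-measurable. In the remaining part, $x_s=x_{b-\tau}+O(\sqrt\tau)$. A Gaussian computation gives

$$
\mathbb E[u_r\xi_r|\mathcal F_{b-\tau}]=x_{b-\tau}\sqrt{\frac{2\eta}{\pi\tau}}\int_{b-\tau}^be^{-(r-s)/\tau}ds+O(\tau).
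$$

Integrating over $r\in I$,

$$
\mathbb E[R_I|\mathcal F_{b-\tau}]=\big(g\beta\sqrt{k\tau}-\omega\big)\tau\,x_{b-\tau}+O(\tau^{3/2})=O(\tau^{3/2}),
$$

by the choice of $\omega$. There are $O(1/\tau)$ intervals, so these conditional means sum to $O(\sqrt\tau)$. The centered terms $R_I-\mathbb E[R_I|\mathcal F_{b-\tau}]$ are $O(\tau)$, and those of non-adjacent intervals are orthogonal. So they also sum to $O(\sqrt\tau)$. ∎

*Proof of the lower bound in Theorem 1(ii).* Fix $T_0$ and integers $1\le q\le n$, all independent of $\Lambda$, and put $D_0=nT_0$. Let $\mathcal K$ be the test, including its inert level, tensored with a counter. Set

$$
\tau=4/\Lambda,\qquad N_0=\lfloor\Lambda T_0/2\rfloor,\qquad\gamma=\frac{2N_0}{3T_0},\qquad N=nN_0 .
$$

A cycle starts in $|0\rangle$ with an empty counter, and consists of $n$ rounds of $N_0$ ticks. The last tick of each round measures $|2\rangle\langle2|$, adds the outcome to the counter, and resets the test to $|0\rangle$. The cycle restarts if the total count is at least $q$. Since $2/\tau+\gamma\le\Lambda$ and $\|H_u\|=O(\sqrt\Lambda)$, condition (2) holds for large $\Lambda$.

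Call a cycle regular if every round lasts between $T_0$ and $2T_0$. The mean length of a round is $3T_0/2$. By Chernoff's bound, the probability of an irregular cycle is exponentially small in $\Lambda$. Lemmas 1(a) and 2(a) give, for large $\Lambda$,

$$
\lambda_{\rm ol}\le\frac1{D_0}\log\frac2p,\qquad p=\mathbb P\big(\operatorname{Bin}(n,kT_0/160)\ge q\big). \tag{16}
$$

Under the sign law, Lemma 2(b) shows that a regular cycle restarts with probability at most $2^n(K\tau)^q=O(\Lambda^{-q})$. Take $D_1=2D_0$ and $\mu=\alpha\log\Lambda$ with $\alpha<q/(2D_0)$. The factor $(1-2\mu/\gamma)^{-N/2}$ grows only polynomially in $\Lambda$, so both terms of (15) tend to zero. By Lemma 1(b),

$$
\liminf_{\Lambda\to\infty}\frac{\lambda_{\rm fb}}{\log\Lambda}\ge\frac q{2D_0}.
$$

It remains to choose the parameters.

*Case $\lambda\le k$.* Take $T_0=1/(4\kappa)$ and $q=\lceil kD_0/320\rceil$. As $n\to\infty$, $p\to1$ by the law of large numbers. So (16) is at most $\lambda$ for large $n$. Moreover $q/(2D_0)\ge k/640\ge f(\lambda)/2000$.

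*Case $\lambda>k$.* Put $x=\lambda/k$. Take $q=1$, $D_0=7\lambda^{-1}\log(2+x)$ and $n\ge4\kappa D_0$. Then $7/x\le kD_0\le8$, and $p\ge1-e^{-kD_0/160}\ge kD_0/320$. Hence

$$
\log(2/p)\le\log(92x)\le7\log(2+x)=\lambda D_0,
$$

so $\lambda_{\rm ol}\le\lambda$. Moreover $q/(2D_0)\ge f(\lambda)/28$.

This proves (ii), with $c_2=1/2000$. ∎

### D. Coherent plants with perfect detection

For $\eta=1$, the cancellation can be made arbitrarily accurate without increasing $\Lambda$.

*Proof of the lower bound in Theorem 1(iii).* Fix $0<\Lambda'<\Lambda$. The test has four levels and two controls, with

$$
C=\sqrt\kappa\,\big(|1\rangle\langle1|-|2\rangle\langle2|\big),
$$

$$
H_1=i\Lambda\big(|1\rangle\langle0|+|3\rangle\langle2|\big)+\text{h.c.},\qquad H_2=i\Lambda\big(|2\rangle\langle0|-|3\rangle\langle1|\big)+\text{h.c.}
$$

Put $|\pm\rangle=(|1\rangle\pm|2\rangle)/\sqrt2$. The states $|0\rangle$ and $|-\rangle$ decay to $|*\rangle$ at rate $\Lambda$, and $|+\rangle$ does so at rate $\Lambda'$. Level $3$ decays at rate $\Lambda$ into a chain of $N$ waiting levels; call this jump an *alarm*. Each waiting level decays to the next at rate $\Lambda$, and the last decays to $|0\rangle$, which restarts the cycle. Condition (2) holds.

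It is convenient to allow convex combinations $\alpha_1H_1+\alpha_2H_2$. Write $\alpha^\perp=(-\alpha_2,\alpha_1)$. Until it jumps, a test started in $|0\rangle$ is described by a real unnormalized vector $\psi=(\psi_0,\phi,\psi_3)$, with $\phi\in\mathbb R^2$, which solves

$$
\begin{aligned}
\dot\psi_0&=-\tfrac\Lambda2\psi_0-\Lambda\,\alpha\cdot\phi,\\
d\phi&=\big(G\phi+\Lambda\psi_0\,\alpha-\Lambda\psi_3\,\alpha^\perp\big)dt+C\phi\,dY,\\
\dot\psi_3&=-\tfrac\Lambda2\psi_3+\Lambda\,\alpha^\perp\!\cdot\phi .
\end{aligned}\tag{17}
$$

Here $G=-\frac12(\kappa I+\Lambda|-\rangle\langle-|+\Lambda'|+\rangle\langle+|)$ has positive off-diagonal entries. The alarm time has density $\Lambda\,\mathbb E_{\mathbb Q}\psi_3(t)^2$. From any initial state, the test lasts longer than $t$ with probability at most $e^{-\Lambda't}$.

*Open-loop laws.* We claim that the probability of an alarm within unit time is at least some $p>0$, independent of the law and of $N$. The measurable deterministic weights $\alpha$ on $[0,1]$ form a weak-$*$ compact set. The matrix $\mathbb E_{\mathbb Q}\psi\psi^\dagger$ solves a linear differential equation whose coefficients are affine in $\alpha$, so it depends continuously on $\alpha$. Thus the minimum alarm probability is attained.

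Suppose that this minimum is zero. Then $\psi_3\equiv0$, so $\phi_t$ is parallel to $\alpha_t$ for almost every $t$. The same is true of $\bar\phi_t=\mathbb E_{\mathbb Q}\phi_t$. By continuity, $\det(\bar\phi_t,\phi_t)\equiv0$. The martingale part of this process must vanish, so $\det(\bar\phi_t,C\phi_t)\equiv0$. Taking expectations shows that the product of the two entries of $\bar\phi_t$ is zero. But

$$
\bar\phi_t=\Lambda\int_0^te^{G(t-s)}\alpha_s\,\mathbb E_{\mathbb Q}\psi_0(s)\,ds
$$

has two positive entries for small $t>0$. This contradiction proves the claim.

For large $N$, the wait exceeds $N/(2\Lambda)$ with probability at least $1/2$. Lemma 1(a) gives $\lambda_{\rm ol}\le(2\Lambda/N)\log(2/p)$. Fix $N$ so that this is at most $\lambda$.

*The feedback law.* Let $dv=Gv\,dt+Cv\,dY$, with $v(0)=(1,1)$. Both entries of $v$ stay positive, because $e^{-CY}v$ solves a linear differential equation with positive off-diagonal coefficients. Put $\alpha^*=v/(v_1+v_2)$.

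With these weights, the solution $\psi^*$ of (17) started from $|0\rangle$ at *any* time has $\psi_3^*\equiv0$. Indeed, (17) is solved by $\psi_3=0$ and $\phi=bv$, where $\dot b=\Lambda\psi_0/(v_1+v_2)$.

We approximate $\alpha^*$ by a law with dwell time $\tau$. Let

$$
r(t)=\int_0^t\big(1_{\{j(s)=1\}}-\alpha_1^*(s)\big)ds .
$$

At each multiple of $\tau$, select $j=1$ if $r\le0$, and $j=2$ otherwise. Then $|r|\le\tau$ at all times.

Let $F_j$ and $F_*$ be the drift matrices of (17) under this law and under $\alpha^*$. They satisfy $F_j-F_*=\dot r\Delta$, with $\Delta=-i(H_1-H_2)$. The vector $\chi=\psi-\psi^*-r\Delta\psi^*$ is initially $O(\tau)$ and solves

$$
d\chi=\big(F_j\chi+r(F_j\Delta-\Delta F_*)\psi^*\big)dt+\big(C\chi+r[C,\Delta]\psi^*\big)dY .
$$

Since $\mathbb E_{\mathbb Q}|\psi^*|^2\le1$, Gronwall's lemma gives $\mathbb E_{\mathbb Q}\psi_3^2=O(\tau^2)$ on bounded intervals. This is uniform in the starting time and the past record. Together with the tail bound $e^{-\Lambda't}$, it shows that for every $\mu<\Lambda'$,

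$$
\mathbb E[e^{\mu D};\text{restart}]=(1-\mu/\Lambda)^{-N}\int_0^\infty\Lambda e^{\mu t}\,\mathbb E_{\mathbb Q}\psi_3(t)^2\,dt\longrightarrow0\qquad(\tau\to0).
$$

Lemma 1(b) gives $\lambda_{\rm fb}\ge\Lambda'$. Letting $\Lambda'\uparrow\Lambda$ completes the proof of Theorem 1. ∎

### E. Small systems

The plants above use many levels to keep time. An unbounded speed-up does not need them.

**Theorem 3.** *Let $\kappa,\lambda>0$.*

*(a) For every $\eta\in(0,1]$ and $\mu>0$, and for $\Lambda$ large enough, there is a plant with $d=6$ and $m=4$ such that $\lambda_{\rm ol}\le\lambda$ and $\lambda_{\rm fb}\ge\mu$.*

*(b) For $\eta=1$ and every $\Lambda>0$, there is a plant with $d=7$ and $m=4$ such that $\lambda_{\rm ol}\le\lambda$ and $\lambda_{\rm fb}\ge\Lambda/2$.*

*Proof.* Use two waiting levels $|w\rangle,|w'\rangle$, on which $C$ vanishes, and let alarms lead to $|w\rangle$. A second binary control chooses between two actions:

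- *rotation*, by the Hamiltonian $(2D_0)^{-1}(|w\rangle\langle w'|+\text{h.c.})$;
- *draining*, in which $|w'\rangle$ decays to $|0\rangle$ at rate $\gamma$.

Under any law, the amplitude of $|w'\rangle$ a time $t$ after an alarm has modulus at most $t/(2D_0)$. Hence that of $|w\rangle$ has modulus at least $7/8$ up to time $D_0$. So the wait exceeds $D_0$ with probability at least $1/2$.

Now let the controller alternate a rotation of length $\pi D_0$, which swaps the two levels, with draining for a time $n\pi D_0$. Over two periods, the norm of every waiting vector is multiplied by $e^{-\gamma n\pi D_0/2}$. For any $\mu<\gamma/2$ and $n$ large, the wait therefore has a uniformly bounded exponential moment of order $\mu$. We take $\tau$ to divide $\pi D_0$, so that the combined law has dwell time $\tau$.

(b) Use the test of Section IV-D, with $\Lambda'=\Lambda/2$ and $\gamma=\Lambda$. For large $D_0$, Lemma 1(a) gives $\lambda_{\rm ol}\le\lambda$. For each $\mu<\Lambda/2$, choosing $n$ large and then $\tau$ small gives $\lambda(J)\ge\mu$, as before.

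(a) Use the test of Section IV-C, with $T_0=1/(4\kappa)$ and $|*\rangle$ as its inert level. Put $\gamma=3\mu$. Let levels $0$ and $1$ also decay to $|*\rangle$, and level $2$ to $|w\rangle$, all at rate $\gamma$. The alarm density is then $\gamma e^{-\gamma t}a(t)$.

By Lemma 2(a), the open-loop alarm probability has a positive lower bound independent of $\tau$. So Lemma 1(a) lets us fix $D_0$, independently of $\tau$, with $\lambda_{\rm ol}\le\lambda$. By Lemma 2(b) and $a\le1$, the sign law gives

$$
\int_0^\infty\gamma e^{(\mu-\gamma)t}a(t)\,dt\longrightarrow0\qquad(\tau\to0),
$$

uniformly in the starting time and the past record. For small $\tau$, Lemma 1(b) yields $\lambda_{\rm fb}\ge\mu$. ∎

*Remark:* The upper bounds apply in particular to the steepest-descent law of [2], with any initialization of the filter. The lower bounds use plants and laws built for the purpose, so they describe the largest possible gain and say nothing about a typical one. We have not determined the exact coefficient of $\log\Lambda$ in Theorem 1(ii), and the proof of Theorem 2 covers a single diffusive channel.
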